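# A Short Proof of the Regret Bound for Bi-Level Fairness in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The BF-UCB algorithm of Pokhriyal, Jain, Ghalme, Dhamal and Gujar gives each group of arms a minimum share of the pulls and divides that share according to merit. Their main theorem bounds its regret, with $n$ arms and $T$ rounds, by a quantity of order $\sqrt{nT}$ once logarithms are suppressed. We give a short proof for the unchanged algorithm. Rounds forced by a quota are compared with the group that was forced, and all other rounds with the best group. One optimism inequality then covers both levels of learning. The resulting bound is stronger, since it involves no minimum gap, Lipschitz constant or minimum merit. We also show that the printed theorem needs three corrections. In particular, the factor $\sqrt{\log T}$ in our bound cannot be removed for BF-UCB.

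## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $n$ arms and observes a reward drawn from that arm's unknown distribution. When arms represent workers or borrowers, pulling only the best arm denies opportunities to everyone else. Pokhriyal et al. [1] address this with *Bi-Level Fairness*: every group receives a prescribed fraction of the pulls, and arms within a group are pulled in proportion to merit. Their main theorem is a regret bound for an algorithm, BF-UCB, that meets both requirements.

Their proof splits the regret into the cost of choosing a wrong group and the cost of using a wrong distribution within a group. Most of the work concerns the first cost. They show that every arm of a frequently chosen group is frequently pulled, that the value of a group is Lipschitz in its means, and hence that a suboptimal group is eventually recognized. The second cost needs a separate martingale argument. Ten lemmas are used in all.

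We split the *rounds* instead. A round is *forced* if initialization or a quota dictates the group, and *free* otherwise. After initialization, a group is forced only when it is behind its quota, so the benchmark must make essentially the same forced selections. It is therefore enough to compete with the selected group in a forced round and with the best group in a free round. Optimism does both, at a cost of twice the confidence width of the pulled arm. We never need to show that a suboptimal group is recognized.

### Contributions

1. We prove the regret theorem using only Hoeffding's inequality and Cauchy–Schwarz. Sections 5.2 and 5.3 contain the entire proof, and they do not use the fairness theorems.
2. We remove the gap-dependent term of [1] and the regularity assumptions on the merit function. The confidence parameter no longer has to depend on $T$.
3. The theorem is false as literally printed in [1]: it omits a logarithm, a positive part and the cost of initialization. Our theorem implies the corrected statement, and Section 6 shows that each correction is necessary.
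4. We give short proofs of both fairness guarantees. Appendix A shows that the logarithm-free rate $O(\sqrt{nT})$ holds if the confidence widths are changed.

## 2 Related Work

Li et al. [5] introduced asymptotic minimum-pull constraints for bandits. Patil et al. [2] enforced them in every round by serving the arm with the largest deficit, and BF-UCB applies their rule to groups. They prove fairness by induction over a partition of the arms into deficit levels. We use their two observations on how deficits change, but replace the induction with a pigeonhole argument. Claure et al. [4] reserve time slots for each arm in advance and measure regret on the remaining slots. This is the closest precedent for our split, although our forced rounds depend on the data.

Wang et al. [3] introduced merit-proportional exposure in bandits, together with the optimistic rule that BF-UCB uses within a group. For one group and a known horizon, they proved $\widetilde O(\sqrt{nT})$ reward regret without Lipschitz or minimum-merit assumptions. Our inequality (4) is their optimism step with one comparison between groups inserted. Bounding expected regret by the widths of the pulled arms is standard; see Russo and Van Roy [6]. Our contribution is the accounting that lets this argument handle both levels at once. We know of no earlier proof of the bi-level theorem other than that in [1].

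## 3 Model and Preliminaries

The $n$ arms are partitioned into a set $G$ of $m$ groups. Write $k_g=|g|$ and $K=\max_g k_g$. Successive pulls of arm $i$ reveal an i.i.d. sequence of rewards with mean $\mu_i$. Rewards lie in $[0,1]$, a normalization left implicit in [1]. Let $\bar X_{i,s}$ be the average of the first $s$ terms of this sequence. Hoeffding's inequality [7] states that
$$\mathbb P\big(|\bar X_{i,s}-\mu_i|>x\big)\le 2e^{-2sx^2}\qquad(x>0).$$
In round $t$ the learner selects a group $g_t$ and pulls an arm $I_t\in g_t$. The numbers of pulls of arm $i$ and of group $g$ in the first $t$ rounds are $N_{i,t}$ and $N_{g,t}$. We write $x_+=\max\{x,0\}$.

### 3.1 Group Exposure Fairness

Each group has a quota $\beta_g\in(0,1/m]$.

**Definition 1.** A policy satisfies *Group Exposure Fairness* (GEF) if $\mathbb E[N_{g,t}]\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$.

### 3.2 Meritocratic Fairness within Groups

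A continuous merit function $f:\mathbb R\to(0,\infty)$ is given. For $x\in\mathbb R^g$ put
$$p_i(x)=\frac{f(x_i)}{\sum_{j\in g}f(x_j)},\qquad R_g(x)=\sum_{i\in g}p_i(x)\,x_i .$$
Let $\mu^g=(\mu_i)_{i\in g}$. The fair distribution on $g$ is $\pi_g^*=p(\mu^g)$, and its value is $R_g^*=R_g(\mu^g)\in[0,1]$. When $g_t=g$, let $\pi_g^t$ be the distribution from which $I_t$ is drawn.

**Definition 2.** A policy satisfies *Meritocratic Fairness* (MF) if, for every $g$,
$$\frac1{N_{g,T}}\sum_{t\le T:\,g_t=g}\|\pi_g^t-\pi_g^*\|_1\to0\qquad\text{as }N_{g,T}\to\infty .$$

The following assumptions are made throughout [1]. Our regret theorem needs neither.

**Assumption 1.** The function $f$ is $L$-Lipschitz.

**Assumption 2.** There are constants with $0<\gamma_1\le f\le\gamma_2<\infty$.

### 3.3 Bi-Level Fairness

*Bi-Level Fairness* means GEF and MF together. Fix any group $g^*$ maximizing $R_g^*$, and let $\Delta_g=R_{g^*}^*-R_g^*$. The benchmark gives each group its quota, gives the remaining rounds to $g^*$, and always samples from the fair distributions.

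**Definition 3.** The regret after $T$ rounds is
$$\mathfrak R(T)=TR_{g^*}^*-\sum_g\lfloor\beta_gT\rfloor\Delta_g-\mathbb E\sum_{t=1}^T\mu_{I_t}.$$

## 4 BF-UCB: The Algorithm

We restate the algorithm of [1]. Fix $\delta\in(0,1)$ and let
$$c_g(N)=\sqrt{2\ln(4k_gN/\delta)}\quad(N\ge1),\qquad c_g(0)=0 .$$
If every arm of $g$ has been pulled before round $t$, define for $i\in g$
$$\hat\mu_{i,t}=\bar X_{i,N_{i,t-1}},\qquad w_{i,t}=\frac{c_g(N_{g,t-1})}{\sqrt{N_{i,t-1}}}.$$
The confidence box and the optimistic value of $g$ are
$$CR_t^g=\prod_{i\in g}[\hat\mu_{i,t}-w_{i,t},\ \hat\mu_{i,t}+w_{i,t}],\qquad U_{g,t}=\max_{x\in CR_t^g}R_g(x).$$
Let $\tilde\mu_t^g=(\tilde\mu_{i,t})_{i\in g}$ attain this maximum. All ties are broken arbitrarily.

### Group Selection Strategy

The *deficit* of $g$ after round $t$ is $D_g(t)=\beta_gt-N_{g,t}$. In round $t$:

1. If $t\le mK$, select the next group in a fixed cyclic order.
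2. Otherwise, if some $D_g(t-1)$ is positive, select a group of largest deficit.
3. Otherwise, select a group maximizing $U_{g,t}$.

We call the round *forced* in cases 1 and 2, and *free* in case 3.

### Arm within Group Selection Strategy

If the selected group $g$ has an arm that has never been pulled, pull such an arm. We call this a *first pull*. Otherwise draw $I_t$ from $\pi_g^t=p(\tilde\mu_t^g)$. Every arm has been pulled by round $mK$.

## 5 Theoretical Results

This section establishes three results:

1. *Fairness:* BF-UCB satisfies GEF and MF.
2. *Regret decomposition:* up to rounding and initialization, the regret is a sum of one-round comparisons.
3. *Regret bound:* these comparisons cost $\widetilde O(\sqrt{nT})$ in total.

### 5.1 Bi-Level Fairness Guarantees of BF-UCB

**Theorem 1.** *On every run, $N_{g,t}\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$.*

*Proof.* The claim is equivalent to $D_g(t)<1$. It holds for $t\le mK$, because then $N_{g,t}\ge\lfloor t/m\rfloor$. Moreover $D_g(mK)\le0$.

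Suppose that $t$ is the first round after which some group $g$ has $D_g(t)\ge1$, and put $u=t-m$. A deficit grows by at most $1/m$ per round. Hence $u\ge mK$, and $D_g(u+j)\ge j/m$ for $0\le j\le m$.

Let $h$ be the group selected in round $u+a$, where $1\le a\le m$. Its deficit was below $1$ before that round, so it is below $1/m$ after it. Therefore
$$D_h(u+j)<\frac{j-a+1}{m}\le\frac jm\le D_g(u+j)\qquad(a\le j\le m).$$
Thus $h\ne g$. Also, $h$ is not selected again up to round $t$, because $g$ keeps a positive and strictly larger deficit. So rounds $u+1,\dots,u+m$ select $m$ distinct groups other than $g$, which is impossible. ∎

**Theorem 2.** *Under Assumption 2, almost surely $\pi_g^t\to\pi_g^*$ along the rounds that select $g$. In particular, MF holds almost surely.*

*Proof.* Theorem 1 gives $N_{g,t}\to\infty$. After the first pulls, each selection of $g$ pulls a given arm $i\in g$ with conditional probability at least $q=\gamma_1/(k_g\gamma_2)$. The strong law for bounded martingale differences gives $\liminf N_{i,t}/N_{g,t}\ge q$ almost surely. Hence $w_{i,t}\to0$ and $\hat\mu_{i,t}\to\mu_i$. It follows that $\tilde\mu_t^g\to\mu^g$, and $p$ is continuous. ∎

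### 5.2 Regret Decomposition

Define the *target* of round $t$ by
$$h_t=\begin{cases}g_t&\text{if round $t$ is forced},\\ g^*&\text{if round $t$ is free}.\end{cases}$$

**Lemma 3.** *For every $T\ge 1$,*
$$\mathfrak R(T)\le\sum_g\big(1+(K-\beta_gT)_+\big)\Delta_g+\mathbb E\sum_{t=1}^T\big(R_{h_t}^*-\mu_{I_t}\big).\tag{1}$$

*Proof.* Let $F_g$ be the number of forced rounds up to $T$ that select $g$. If $t$ is the last of them, then either $t\le mK$ or $N_{g,t-1}<\beta_g(t-1)$. Since $F_g\le N_{g,t}$, we get
$$F_g\le\max\{K,\lceil\beta_gT\rceil\}\le\lfloor\beta_gT\rfloor+1+(K-\beta_gT)_+ .\tag{2}$$
Now substitute $TR_{g^*}^*=\sum_tR_{h_t}^*+\sum_gF_g\Delta_g$ into Definition 3. ∎

### 5.3 Regret of BF-UCB

Call round $t$ *bad* if it is not a first pull and $\mu^g\notin CR_t^g$ for some $g\in\{g_t,h_t\}$. Put $M=\min\{T,1/\beta_{g^*}\}$.

**Lemma 4.** *The expected number of bad rounds up to $T$ is at most $\delta M$.*

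*Proof.* For $N\ge1$, let $B_{g,N}$ be the event that $|\bar X_{i,s}-\mu_i|>c_g(N)/\sqrt s$ for some $i\in g$ and $1\le s\le N$. Hoeffding's inequality and a union bound give
$$\mathbb P(B_{g,N})\le2k_gN\Big(\frac{\delta}{4k_gN}\Big)^4\le\frac{\delta}{4N^3}.$$
If $\mu^g\notin CR_t^g$, then $B_{g,N}$ occurs with $N=N_{g,t-1}$.

Fix $N$. Only the first $\min\{m,T\}\le M$ groups in the cyclic order can be selected by time $T$, and each is selected at most once with $N_{g,t-1}=N$. The target can differ from $g_t$ only in a free round, where it is $g^*$. A free round with $N_{g^*,t-1}=N$ satisfies $1\le t-1\le N/\beta_{g^*}$, so there are at most $\min\{T,N/\beta_{g^*}\}\le NM$ such rounds. The expected number of bad rounds is therefore at most
$$\sum_{N\ge1}(M+NM)\frac{\delta}{4N^3}\le\delta M.\qquad∎$$

**Theorem 5 (Regret of BF-UCB).** *For every $T\ge1$ and $\delta\in(0,1)$,*
$$\mathfrak R(T)\le\sum_g\big(1+(K-\beta_gT)_+\big)\Delta_g+4\,\mathbb E\sum_gc_g(N_{g,T})\sqrt{k_gN_{g,T}}+\delta M.\tag{3}$$
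*In particular,*
$$\mathfrak R(T)\le4\sqrt{2nT\ln(4KT/\delta)}+m(K+1)+\delta\min\{T,1/\beta_{g^*}\}.$$

*Proof.* In a round that is neither bad nor a first pull,
$$R_{h_t}^*\ \le\ U_{h_t,t}\ \le\ U_{g_t,t}\ =\ \sum_{i\in g_t}\pi_{g_t}^t(i)\,\tilde\mu_{i,t}\ \le\ \sum_{i\in g_t}\pi_{g_t}^t(i)\,(\mu_i+2w_{i,t}).\tag{4}$$
The first and last inequalities hold because the two boxes contain the true means. The middle one is an equality in a forced round, and it is the selection rule in a free round.

The right side of (4) is the expectation of $\mu_{I_t}+2w_{I_t,t}$ given the history just before $I_t$ is drawn. That history also determines $h_t$ and whether the round is bad or a first pull. In those two remaining cases use $R_{h_t}^*-\mu_{I_t}\le1$, and set $w_{I_t,t}=1$ for a first pull. Lemma 4 then yields
$$\mathbb E\sum_{t=1}^T\big(R_{h_t}^*-\mu_{I_t}\big)\le2\,\mathbb E\sum_{t=1}^Tw_{I_t,t}+\delta M.\tag{5}$$

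An arm $i\in g$ that is pulled $N\ge1$ times contributes at most
$$c_g(N_{g,T})\Big(1+\sum_{s=1}^{N-1}s^{-1/2}\Big)\le2c_g(N_{g,T})\sqrt N$$
to the sum of widths. Cauchy–Schwarz within each group gives
$$\sum_{t=1}^Tw_{I_t,t}\le2\sum_gc_g(N_{g,T})\sqrt{k_gN_{g,T}}.\tag{6}$$
Inequalities (1), (5) and (6) prove (3). The second bound follows from $\sum_g\sqrt{k_gN_{g,T}}\le\sqrt{nT}$. ∎

With $\delta=T^{-1/2}$, as in [1], the regret is $O(\sqrt{nT\log T})$ with an absolute constant for all $T>m^2K$. With a fixed $\delta$, the last two terms of the second bound stay bounded as $T$ grows, so the algorithm does not need to know the horizon.

### 5.4 Comparison with the Original Statement

The final theorem of [1, Section 5.3] bounds the regret by
$$\Big(1+\frac{\pi^2}3\Big)\sum_g\Delta_g+(1-\delta)\sum_g\sqrt{k_gN_{g,T}}+\delta T+\sum_g(\ell_g-\beta_gT)\Delta_g,\tag{7}$$
where
$$\ell_g=\frac{k_gf(\gamma_2)}{f(\gamma_1)}\left(\frac{8L_1^2}{\Delta_{\min}^2}\ln\frac{4k_gN_{g,T}}\delta+\sqrt{\frac{N_{g,T}\ln(k_g/\delta)}2}\right).$$
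Here $\Delta_{\min}=\min_{g\ne g^*}\Delta_g$, and $L_1$ is a Lipschitz constant for the functions $R_g$. The rate $O(\sqrt{nT})$ is deduced from (7). We read its random terms in expectation. Three corrections are needed.

- **(a)** The second sum must carry a constant and a logarithmic factor. The appendix of [1] does derive these, and records them with $\widetilde O$.
- **(b)** The last sum must use positive parts, as the corresponding bound in [2] does.
- **(c)** The threshold $\ell_g$ must be replaced by $\max\{\ell_g,K\}$, since initialization selects every group $K$ times.

Theorem 5 implies the corrected bound. The first sum in (3) is at most the first and last sums of the corrected (7) together, whatever the value of $\ell_g$. Next, $\delta M\le\delta T$. Finally, the appendix of [1] bounds the within-group regret of $g$ by
$$2k_g+2c_g(N_{g,T})\sqrt{2N_{g,T}\ln(4/\delta)}+4c_g(N_{g,T})\sqrt{k_gN_{g,T}},$$
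and (3) retains only the last summand. The factor $1-\delta$ affects the comparison by at most a factor of two, because the regret never exceeds $T$.

The rate for fairness regret noted in [1] also follows from (6). Under Assumptions 1 and 2, the triangle inequality gives, as in [3],
$$\|p(x)-p(y)\|_1\le\frac{2\sum_i|f(x_i)-f(y_i)|}{\sum_jf(x_j)}\le\frac{2L}{\gamma_1}\sum_ip_i(x)\,|x_i-y_i|.\tag{8}$$
Apply this with $x=\tilde\mu_t^{g_t}$ and $y=\mu^{g_t}$, and charge $2$ for each bad round or first pull. We obtain
$$\mathbb E\sum_{t=1}^T\|\pi_{g_t}^t-\pi_{g_t}^*\|_1\le\frac{8L}{\gamma_1}\sqrt{2nT\ln(4KT/\delta)}+2n+2\delta M.$$

## 6 Examples

Two instances show that corrections (a)–(c) are necessary. Both satisfy all the assumptions of [1].

### 6.1 The Logarithm and the Positive Part

Take groups $g^*=\{1,2\}$ and $\{3\}$ with quotas $1/3$. Let the rewards be constant, with $(\mu_1,\mu_2,\mu_3)=(0,1,0)$, and let $f(x)=2+\min\{1,x_+\}$.

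**Proposition 6.** *On this instance, for all sufficiently large $T$ and all $\delta\in[1/T,1)$, BF-UCB has $\mathfrak R(T)\ge\frac1{25}\sqrt{T\ln T}$.*

*Proof.* Here $R_{g^*}^*=3/5$. Theorem 1 gives $\lfloor T/3\rfloor\le N_{g^*,T}\le T-\lfloor T/3\rfloor$, so
$$\mathfrak R(T)\ge\mathbb E\big[\tfrac35N_{g^*,T}-N_{2,T}\big]=\mathbb E\big[N_{1,T}-\tfrac25N_{g^*,T}\big].$$
The two first pulls in $g^*$ together contribute $1/5$ to the right side. Since $2\le f\le3$, every later selection of $g^*$ gives each of its arms probability at least $2/5$. Such a selection contributes $\pi_{g^*}^t(1)-2/5\ge0$.

Put $\lambda=\ln(8T/\delta)$, and call such a selection *wide* if one of the two widths exceeds $1$. An arm of width above $1$ has had fewer than $2\lambda$ pulls, so at most $4\lambda$ of these selections pull such an arm. Each wide selection does so with probability at least $2/5$. Hence the expected number of wide selections is at most $10\lambda$.

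If the selection is not wide, then $R_{g^*}\le2$ on the box. For $x_i\notin\{0,1\}$, the derivative $\partial_iR_{g^*}$ has the sign of $f(x_i)+f'(x_i)(x_i-R_{g^*}(x))$, which is positive. Thus $\tilde\mu_t^{g^*}=(w_{1,t},1+w_{2,t})$, and
$$\pi_{g^*}^t(1)-\frac25=\frac{2+w_{1,t}}{5+w_{1,t}}-\frac25\ge\frac{w_{1,t}}{10}\ge\frac1{10}\sqrt{\frac{2\lambda}T}.$$
The last step uses $N_{1,t-1}\le N_{g^*,t-1}\le T$ and the fact that $\ln(8N/\delta)/N$ decreases for $N\ge1$. Consequently,
$$\mathfrak R(T)\ge\tfrac1{10}\big(\lfloor T/3\rfloor-2-10\lambda\big)\sqrt{2\lambda/T}.$$
The claim follows from $\ln T\le\lambda\le\ln(8T^2)$ and $\sqrt2/30>1/25$. ∎

Now take $\delta=T^{-1/2}$. With only corrections (b) and (c), expression (7) is $O(\sqrt T)$ on this instance. With only (a) and (c), it is $-T/5+o(T)$. Both contradict Proposition 6.

### 6.2 The Cost of Initialization

Take one group of $K$ arms with reward $1$, and $K$ singleton groups with reward $0$. Let $f\equiv1$, $\beta_g=1/(2m)$, $T=mK$ and $\delta=T^{-1/2}$. All $T$ rounds belong to initialization, so
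$$\mathfrak R(T)=K\big(K-\lfloor K/2\rfloor\big)\ge K^2/2.$$
However, $\sqrt{nT}=O(K^{3/2})$, and $\ell_g=O(\sqrt{K\log K})$ for each singleton. With only corrections (a) and (b), expression (7) would be $\widetilde O(K^{3/2})$.

## 7 Conclusion

Once forced rounds are charged to the quotas, the regret of BF-UCB is controlled by the confidence widths of the pulled arms. The choice of group and the distribution within it need no separate analyses. The resulting bound holds for every positive continuous merit function, and its order $\sqrt{T\log T}$ in the horizon is exact for this algorithm in the worst case.

## References

[1] S. Pokhriyal, S. Jain, G. Ghalme, S. Dhamal and S. Gujar. Simultaneously achieving group exposure fairness and within-group meritocracy in stochastic bandits. *AAMAS*, 2024. arXiv:2402.05575.

[2] V. Patil, G. Ghalme, V. Nair and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. *Journal of Machine Learning Research* 22:1–31, 2021. arXiv:1907.10516.

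[3] L. Wang, Y. Bai, W. Sun and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021. arXiv:2103.02735.

[4] H. Claure, Y. Chen, J. Modi, M. Jung and S. Nikolaidis. Multi-armed bandits with fairness constraints for distributing resources to human teammates. *HRI*, 2020. arXiv:1907.00313.

[5] F. Li, J. Liu and B. Ji. Combinatorial sleeping bandits with fairness constraints. *IEEE INFOCOM*, 2019.

[6] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243, 2014.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[8] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Removing the Logarithm by Changing the Widths

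Nothing above depends on this appendix. Proposition 6 rules out the rate $O(\sqrt{nT})$ for BF-UCB itself, but the same decomposition gives this rate for other widths. The idea of narrowing the intervals and paying for the expected loss of optimism comes from the MOSS algorithm [8]; see also [9, Chapter 9].

**Proposition 7.** *Given $T$, put $H=T/n$ and $w(s)=H^{1/4}s^{-3/4}$. Run BF-UCB with widths $w_{i,t}=w(N_{i,t-1})$. Under Assumptions 1 and 2, Theorems 1 and 2 still hold, and*
$$\mathfrak R(T)\le C\sqrt{nT}+m(K+1),$$
*where $C$ depends only on $L$, $\gamma_1$ and $\gamma_2$.*

*Proof.* The proofs of Theorems 1 and 2 and of Lemma 3 are unchanged. Since $\mathfrak R(T)\le T$, we may assume $T\ge mK\ge n$.

Let $Z_i=\sup_s\big(|\bar X_{i,s}-\mu_i|-w(s)\big)_+$. The maximal form of Hoeffding's inequality [7] states that
$$\mathbb P\Big(\max_{s\le v}s\,|\bar X_{i,s}-\mu_i|\ge y\Big)\le2e^{-2y^2/v}\qquad(y>0).$$
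Apply it to each block $u\le s<2u$, for $u=1,2,4,\dots$, with $v=2u$ and $y=ux+(Hu)^{1/4}$. This gives $\mathbb P(Z_i>x)\le\sum_u2e^{-ux^2-\sqrt{H/u}}$. Integrating over $x>0$,
$$\mathbb EZ_i\le\sqrt{\pi/H}\,\sum_u\sqrt{H/u}\;e^{-\sqrt{H/u}}=O(H^{-1/2}),$$
because $ze^{-z}\le\min\{z,1/z\}$ bounds the sum by two geometric series.

Every box of a group $h$ contains a point $\nu$ with $|\nu_i-\mu_i|\le Z_i$ for all $i\in h$. By (8) and $p_i(\nu)\le\gamma_2/(\gamma_1k_h)$,
$$R_h^*-R_h(\nu)\le\|p(\nu)-p(\mu^h)\|_1+\sum_{i\in h}p_i(\nu)Z_i\le Y_h,$$
where
$$Y_h=\Big(1+\frac{2L}{\gamma_1}\Big)\frac{\gamma_2}{\gamma_1k_h}\sum_{i\in h}Z_i .$$
Thus $R_{h_t}^*\le Y_{h_t}+U_{g_t,t}$ in every round other than a first pull. Arguing as in (4) and (5),
$$\mathbb E\sum_{t=1}^T\big(R_{h_t}^*-\mu_{I_t}\big)\le n+\mathbb E\sum_t\Big(Y_{h_t}+w_{I_t,t}+|\hat\mu_{I_t,t}-\mu_{I_t}|\Big),$$
where the sum on the right omits first pulls. We bound its three parts.

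- By (2), $F_g\le2T/m$. Hence $\sum_tY_{h_t}\le TY_{g^*}+(2T/m)\sum_gY_g$, which has expectation $O(T/\sqrt H)=O(\sqrt{nT})$.
- The widths sum to at most $\sum_i4(HN_{i,T})^{1/4}\le4\sqrt{nT}$, by concavity.
- Each error $|\bar X_{i,s}-\mu_i|$ appears at most once. With $\varepsilon=\sqrt{n/T}$, the expected sum of the errors is at most
$$\varepsilon T+n\int_\varepsilon^\infty\sum_{s\ge1}2e^{-2sx^2}\,dx\le\varepsilon T+\frac n\varepsilon=2\sqrt{nT}.$$

Since $n\le\sqrt{nT}$, Lemma 3 completes the proof. ∎
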